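# Routing Incentives for Social Information Sharing When Users Can Forward Content

Claude

*Autonomous unpublished manuscript*

**Abstract**—An information sharing application can induce selfish users to explore costly routes because it can withhold content from those who do not contribute. Content withheld from a user may, however, reach her through a friend. We study how much incentive power survives such forwarding. In our model, users have independent, identically distributed private valuations and do not collude. The planner knows the travel costs and who forwards to whom, and can make budget-balanced side payments.

Every social network has a critical ratio of travel cost to content value. Below it, a fixed fraction of the optimal welfare is attainable on every road network, and above it no fixed fraction is. If a copy of the content reaches at most $D$ users, restricting each user according to her own action gives a critical ratio of order $1/D$ in the worst case. We construct in polynomial time a dominant-strategy mechanism, in which circles of friends vote on a shared copy, that achieves order $1/\sqrt D$ on every such network.

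When a fixed positive fraction of users have no use for the content, we prove three further results. First, no mechanism beats $1/\sqrt D$ in the worst case. Second, on each social network the best choice of circles attains the critical ratio up to a factor $O(\log^{3/2}2D)$. Third, suppose content loses a fraction $\varepsilon$ of its value per hop on a connected graph whose $r$-hop neighbourhoods have order $r^s$ users. Then the critical ratio has order $\varepsilon^{s/2}$ for $1\le s<2$ and order $\varepsilon$ for $s>2$, while individual restriction gives order $\varepsilon$ in both cases.

## I. Introduction

Applications such as Waze and Yelp rely on travelling users to collect location-based information, and the resulting pool is more useful when users spread over many routes. Li, Courcoubetis and Duan [1] modelled this as a non-atomic routing game in which the pool is a public good. Left alone, everyone takes the cheapest route, and on $K$ parallel paths the price of anarchy ($PoA$) is $1/K$. As remedies they proposed side payments, content restriction and a combination of the two. Li and Duan [2] later designed flow-dependent versions for many paths and path preferences.

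All these mechanisms assume that a user sees only what the planner gives her. Content restriction assumes this explicitly. Side payments need it too, because a user agrees to pay only if leaving would cost her the content. Yet these users belong to a social network, and a traffic report or a promotion is easy to pass on. We ask how much route diversity can be paid for when content is forwarded, and by which mechanism.

The two extreme cases are well understood. With perfect exclusion, a fixed fee collects a constant contribution per user [3], [4]. With no exclusion among $n$ users, each user is rarely pivotal and the contribution per user typically falls to order $1/\sqrt n$ [5], [6]. Kleinberg and Yuan [7] proved a lower bound of this order under arbitrary feasibility constraints.

Between these extremes lie goods that are shared along a graph [8]. The closest works are those of Feldman, Kempe, Lucier and Paes Leme [9] and Eden, Ezra and Feldman [10], who sell such goods at prices paid by the buyer alone. In [9] this revenue is bounded in terms of independent sets. That paper also remarks that Myerson's theory [11] gives an optimal mechanism, which charges the buyers' neighbours as well, and then concentrates on posted prices. On a graph with $n$ users and degrees below $D$, these ideas guarantee order $\max\{1/D,1/\sqrt n\}$ per user. We know of no better general bound in the literature.

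If the social network consisted of disjoint groups, the planner could treat each group as a small public project. The difficulty is that audiences overlap, so serving one group leaks content to parts of others. We show that suitable groups can be found in every network, and that they account for the power of all mechanisms up to logarithmic factors.

We obtain the following results for i.i.d. valuations, a known forwarding network and users who do not collude. Our upper bounds on the critical ratio of unrestricted mechanisms assume that a positive fraction of users have valuation zero. Hidden constants depend on the valuation distribution.

- The social network determines a sharp threshold on the ratio of travel cost to content value. Over all road networks, the $PoA$ of the best mechanism is positive below the threshold and zero above it (Theorem 1).
- For mechanisms of the kind used in [1] and [2], the worst-case threshold is $\Theta(1/D)$ (Proposition 1). For general mechanisms it is $\Theta(1/\sqrt D)$, whatever the number of users, and a voting mechanism attains this order (Theorem 2).
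- On every social network, one combinatorial quantity gives the threshold up to a factor $O(\log^{3/2}2D)$ (Theorem 3). Roughly, one chooses recipients to maximise the sum of the square roots of their exclusive audiences.
- For perishable content on connected graphs with growth exponent $s$, individual restriction attains the threshold up to a constant when $s>2$. It loses a polynomial factor when $s<2$ (Theorem 4).

Section II sets up the model. Sections III and IV analyse individual and collective restriction, and Section V compares collective restriction with all mechanisms on a given network. Sections VI and VII treat multi-hop and random forwarding, and Section VIII concludes.

## II. System Model and Problem Formulation

A unit mass of users travels through a road network with a finite set of routes, which may overlap. Route $P$ has a known cost $c_P\ge0$, and the cheapest route is free. A flow $x$ is a probability vector on the routes. It costs $C(x)=\sum_Pc_Px_P$ and collects content $Q(x)\ge0$, where $Q$ is continuous.

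Each user has a valuation $\theta\in[0,1]$ per unit of content, drawn independently from a known distribution and observed only by her. Write
$$\theta_0=\mathbb E\theta>0,\qquad \eta=\Pr(\theta=0),\qquad \rho=\max_p\,p\Pr(\theta\ge p).$$
Throughout, $p$ is a price attaining $\rho$, and $q=\Pr(\theta\ge p)$. As in [1], the optimal social welfare is
$$SW^*=\max_x\{\theta_0Q(x)-C(x)\}.$$
We assume $SW^*>0$ and denote an optimal flow by $x^*$.

To describe forwarding while keeping traffic non-atomic, we divide the population into a continuum of communities with $n$ members each, where $n$ is arbitrary. Population averages equal expectations. Each community has a known *forwarding matrix* $w\in[0,1]^{n\times n}$ with $w_{jj}=1$. Here $w_{ji}$ is the fraction of the value of $j$'s copy that reaches $i$, directly or through others.

The planner releases to each member $j$ a copy of quality $b_j\in[0,1]$, for instance a truncated or delayed version of the pool. We call $b$ a *plan*. A user consumes the best copy that reaches her, so her *access* is
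$$a_i(b)=\max_j w_{ji}b_j.\tag{1}$$
If she takes route $P_i$ and pays $g_i$, her payoff is $\theta_ia_i(b)Q(x)-c_{P_i}-g_i$.

The identity matrix gives the setting of [1], and a symmetric $0/1$ matrix gives the sharing model of [9]. Weighted maxima such as (1) are mentioned in [10]. We measure audience size by
$$D=\max_j\sum_iw_{ji}^2.$$
This is at least 1 and at most the largest number of users reached by one copy.

### A. Mechanisms

A mechanism collects a report from each user and assigns routes, payments and releases. The assignment in a community may depend on all its reports, on population aggregates such as the flow, and on that community's own random draws. A user may instead *opt out*. She then takes a free route, pays nothing and has $b_i=0$, but still receives forwarded content. We impose the three requirements of [1].

1. *Individual rationality (IR):* no type prefers to opt out.
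2. *Incentive compatibility (IC):* truthful reporting is a Bayesian equilibrium.
3. *Budget balance (BB):* in equilibrium, payments sum to zero over the population.

By the revelation principle, restricting attention to truthful reports loses nothing. No community affects $Q(x)$. It is therefore convenient to define user $i$'s *burden* as $t_i=(c_{P_i}+g_i)/Q(x)$, which makes her payoff $Q(x)(\theta_ia_i-t_i)$.

**Definition 1.** A *rule* maps a community's reports, possibly at random, to releases $b$ and burdens $t$, with $b_i=t_i=0$ for a user who opts out. It is *admissible* if it satisfies IR and IC for the payoffs $\theta_ia_i(b)-t_i$. Its *yield* is $\frac1n\sum_i\mathbb Et_i$. It is *individual* if $(b_i,t_i)$ does not depend on the other members' reports. We denote the supremum of the yield by $R$ for admissible rules and by $R_{\rm ind}$ for admissible individual rules.

IR gives $R_{\rm ind}\le R\le\theta_0$, and Proposition 1 will show that $R_{\rm ind}>0$. The mechanisms of [1] and [2] treat a user according to her own route and the aggregate flow, so they are individual.

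**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $Q(x)$, $C(x)$ | Content and travel cost of flow $x$ |
| $\theta_0$, $\eta$, $\rho$ | Mean valuation, mass at zero, best revenue from one isolated user |
| $w$, $D$ | Forwarding matrix and audience size |
| $b$, $a(b)$ | Plan and resulting access |
| $R$, $R_{\rm ind}$ | Best yield of all rules and of individual rules |
| $z_{ji}$, $\alpha$, $\Psi$ | Stakes and network parameters, defined in (3) and (4) |

### B. The Critical Cost Ratio

Let $SW_w$ be the supremum of the equilibrium welfare over mechanisms satisfying IR, IC and BB. A road network has *cost ratio at most* $\delta$ if $C(x^*)\le\delta\theta_0Q(x^*)$ for some optimal flow. Let $PoA(\delta)$ be the infimum of $SW_w/SW^*$ over such road networks.

This ratio refers to the equilibrium for which the mechanism is designed. Our upper bounds therefore hold for every Bayesian equilibrium. In the rules we construct, truthful participation is a weakly dominant strategy.

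**Theorem 1.** *For every road network and forwarding matrix,*
$$\max_x\Big\{\theta_0Q(x)-\frac{\theta_0}{R}C(x)\Big\}\le SW_w\le\max_{x:\,C(x)\le RQ(x)}\{\theta_0Q(x)-C(x)\}.\tag{2}$$
*Moreover, $PoA(\delta)\ge1-\delta\theta_0/R$ for $\delta<R/\theta_0$, and $PoA(\delta)=0$ for $R/\theta_0<\delta<1$. The same statements hold for individual mechanisms with $R_{\rm ind}$ in place of $R$.*

*Proof.* Suppose a mechanism induces the flow $x$. If $Q(x)>0$, its burdens form an admissible rule, whose yield is $C(x)/Q(x)$ by BB. If $Q(x)=0$, then IR and BB force $C(x)=0$. Since access is at most 1, the upper bound follows.

For the lower bound it suffices to consider $x$ with $C(x)<RQ(x)$. Take an admissible rule with yield $R'>C(x)/Q(x)$. Draw each participant's route from $x$ and reimburse its cost. In each community, run the rule with probability $\lambda=C(x)/(R'Q(x))$ and charge $Q(x)t_i$. Otherwise give every participant the full content for free.

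This mechanism satisfies IR, IC and BB. Expected payoffs under the rule are non-negative, so welfare is at least $(1-\lambda)\theta_0Q(x)$. Letting $R'\to R$ proves (2), and taking $x=x^*$ gives the lower bound on $PoA(\delta)$.

Now let $R/\theta_0<\delta<1$. Take $K$ parallel paths with $Q(x)=\sum_k\min\{Kx_k,1\}$. One path is free and the others cost $\delta\theta_0K$. The uniform flow is optimal, the cost ratio is at most $\delta$, and $SW^*\ge(1-\delta)\theta_0K$. Every flow satisfies $Q\le1+C/(\delta\theta_0)$. Hence $C\le RQ$ implies $Q\le\delta\theta_0/(\delta\theta_0-R)$, and $SW_w/SW^*=O(1/K)$.

Both directions preserve individuality. ∎

For content with power-law returns, $R$ determines the order of the efficiency on each road network.

**Corollary 1.** *Suppose one free route carries no content and has positive flow under $x^*$. Suppose $Q$ is a concave function of the flows on the other routes, homogeneous of degree $\beta\in(0,1)$. Then*
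$$\Big(\frac R{\theta_0}\Big)^{\frac\beta{1-\beta}}\le\frac{SW_w}{SW^*}\le\frac1{1-\beta}\Big(\frac R{\beta\theta_0}\Big)^{\frac\beta{1-\beta}}.$$
*The same holds for individual mechanisms with $R_{\rm ind}$.*

*Proof.* Write $Q^*=Q(x^*)$ and $C^*=C(x^*)$. By concavity, $x^*$ remains optimal when the bound on total flow is dropped. Optimality under scaling gives $C^*=\beta\theta_0Q^*$ and $Q(x)/Q^*\le(C(x)/C^*)^\beta$ for all $x$.

So $C(x)\le RQ(x)$ implies $Q(x)/Q^*\le(R/(\beta\theta_0))^{\beta/(1-\beta)}$. Since $SW^*=(1-\beta)\theta_0Q^*$, this gives the upper bound. For the lower bound, scale $x^*$ by $(R/\theta_0)^{1/(1-\beta)}$ in the left side of (2). ∎

For square-root content, the efficiency thus lies between $R/\theta_0$ and $4R/\theta_0$. It remains to estimate $R_{\rm ind}$ and $R$.

## III. Individual Restriction as Incentive

Let $b^{-j}$ be the plan $b$ with its $j$th entry set to zero. The *stake* of $i$ in $j$ is the access she would lose without $j$'s copy:
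$$z_{ji}(b)=a_i(b)-a_i(b^{-j})=\Big(w_{ji}b_j-\max_{k\ne j}w_{ki}b_k\Big)^+.\tag{3}$$
An empty maximum is zero. Each user has a positive stake in at most one $j$, so the vectors $z_j(b)=(z_{ji}(b))_i$ have disjoint supports. With $\|\cdot\|$ the Euclidean norm, define
$$\alpha=\max_b\sum_jz_{jj}(b),\qquad\psi(b)=\sum_j\|z_j(b)\|,\qquad\Psi=\max_b\psi(b).\tag{4}$$

An individual rule can threaten a user only with the loss of her stake in herself. This gives a weighted form of the independent-set bound of [9].

**Proposition 1.** *For every forwarding matrix,*
$$\frac{\rho}{16D}\le\frac{\rho\alpha}n\le R_{\rm ind}\le\frac\alpha n.$$
*If $w$ is the $D\times D$ all-ones matrix, then $R_{\rm ind}\le1/D$.*

*Proof.* Under an individual rule, opting out changes $b$ to $b^{-i}$. IR and $\theta_i\le1$ give $\mathbb Et_i\le\mathbb Ez_{ii}(b)$. Summing over $i$ proves the upper bound.

Let $b$ attain $\alpha$. Offer user $i$ the release $b_i-z_{ii}(b)$ for free, or the release $b_i$ at burden $pz_{ii}(b)$. If $z_{ii}(b)>0$, no copy forwarded to her is better than the free release. It is therefore dominant to buy exactly when $\theta_i\ge p$, and the yield is $\rho\alpha/n$.

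Next, join $i\ne j$ whenever $w_{ij}$ or $w_{ji}$ exceeds $1/2$. This graph has average degree at most $8(D-1)$. By Turán's theorem it has an independent set of size at least $n/(8D)$. Releasing the full content to that set alone shows that $\alpha\ge n/(16D)$.

For the all-ones matrix, at most one $z_{jj}(b)$ is positive, so $\alpha=1$. ∎

## IV. Collective Restriction as Incentive

### A. The Circle Mechanism

Fix a plan $b$. Call $j$ a *hub* if $b_j>0$, and call the users with a positive stake in $j$ her *circle*. We let each circle decide whether its hub is served.

*Circle Mechanism:* User $i$ votes $v_i=1$ if she reports $\theta_i\ge p$, and $v_i=0$ otherwise or if she opts out. A participating hub $j$ receives $b_j$ if
$$Y_j:=\sum_iz_{ji}(b)(v_i-q)\ge0,$$
and nothing otherwise. Let $\Delta_i$ be the increase in $i$'s access when she changes her vote from 0 to 1, with the other reports fixed. Her burden is $t_i=pv_i\Delta_i$.

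Routes and payments are then set as in the proof of Theorem 1. Without forwarding, this rule is a posted price. With forwarding, it also charges users who obtain content only through a friend.

**Lemma 1.** *In the circle mechanism truthful participation is a dominant strategy, and the yield is at least $\rho\psi(b)/(3n)$.*

*Proof.* Raising a vote can only switch hubs on, so $\Delta_i\ge0$. Voting 1 rather than 0 gains $(\theta_i-p)\Delta_i$, and opting out is no better than voting 0. This proves the first claim.

Let $\pi_{ji}$ be the probability that $i$'s vote decides whether $j$ is served. On that event $\Delta_i\ge z_{ji}$, and the event is independent of $v_i$. Hence
$$\sum_i\mathbb Et_i\ge\rho\sum_j\sum_iz_{ji}\pi_{ji}.\tag{5}$$
If $q=1$, every member of a circle is pivotal, and the inner sum is at least $\|z_j\|$. Suppose $q<1$. Then $\mathbb E[(v_i-q)\mathbf 1\{Y_j\ge0\}]=q(1-q)\pi_{ji}$, so the inner sum equals $\mathbb EY_j^+/(q(1-q))$.

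Let $Y_j'$ be an independent copy of $Y_j$. The difference of two independent votes is distributed as $\sigma_iI_i$, where $\sigma_i$ is a uniform sign and $I_i$ is an independent Bernoulli variable with mean $2q(1-q)$. Since $\mathbb EY_j=0$, Jensen's inequality gives
$$\mathbb EY_j^+=\tfrac12\mathbb E|Y_j|\ge\tfrac14\mathbb E|Y_j-Y_j'|\ge\tfrac12q(1-q)\,\mathbb E\Big|\sum_iz_{ji}\sigma_i\Big|.$$
By Khintchine's inequality with its sharp constant [12], the last expectation is at least $\|z_j\|/\sqrt2$. Substitute in (5) and use $2\sqrt2<3$. ∎

### B. Choosing the Hubs

With too many hubs, every user has several sources and the stakes vanish. With too few, most users belong to no circle. We find a good compromise by deleting hubs one at a time, as in the reverse greedy heuristic for facility location [13].

Let $b^0\le b^1$ be two plans. For a set $S$ of users, let $b^S$ equal $b^1$ on $S$ and $b^0$ elsewhere, and define the error
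$$E(S)=\|a(b^1)-a(b^S)\|^2.$$
Start from $S_n=\{1,\dots,n\}$, and obtain $S_{m-1}$ from $S_m$ by the single deletion that increases $E$ least. Put $\bar\psi=\max_m\psi(b^{S_m})$, so that $\bar\psi\le\Psi$.

The next lemma says that either some plan in this sequence has large stakes, or a few hubs reproduce $a(b^1)$ accurately. We use it for both our lower and our upper bounds.

**Lemma 2.** *For every $\lambda>0$,*
$$h(\lambda):=\min_{0\le m\le n}\{E(S_m)+\lambda m\}\le5\bar\psi\sqrt\lambda.$$

*Proof.* We have $h(\lambda)\le\min\{\lambda n,E(\emptyset)\}$, and we may assume $E(\emptyset)>0$. Then $h(\lambda)/\sqrt\lambda$ is positive and continuous, and it tends to zero at $0$ and at $\infty$. It suffices to prove the claim at a point $\lambda$ where this ratio is largest.

Since $h$ is a minimum of finitely many affine functions, one index $m$ attains the minimum both at $\lambda$ and just to its left. The left derivative of $h(\lambda)/\sqrt\lambda$ is non-negative there, which gives
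$$m\ge\frac{h(\lambda)}{2\lambda}>0,\qquad E(S_m)=h(\lambda)-\lambda m\le\lambda m.\tag{6}$$

Write $S=S_m$ and $r=a(b^1)-a(b^S)$. For $j\in S$, let $y_j=a(b^S)-a(b^{S\setminus j})$. Then $0\le y_j\le z_j(b^S)$, so the $y_j$ have disjoint supports. Let $u_j$ be the sum of $r_i^2$ over the support of $y_j$. By (6), $\sum_{j\in S}u_j\le\lambda m$.

Optimality of $m$ gives $E(S_{m-1})-E(S)\ge\lambda$. The greedy deletion is the cheapest one, so $\|r+y_j\|^2-\|r\|^2\ge\lambda$ for every $j\in S$. Restricting to the support of $y_j$ and applying the triangle inequality, we get
$$\|y_j\|\ge\sqrt{\lambda+u_j}-\sqrt{u_j}.$$
The right side is convex and decreasing in $u_j$, and the average of the $u_j$ is at most $\lambda$. By Jensen's inequality and (6),
$$\bar\psi\ge\sum_{j\in S}\|y_j\|\ge(\sqrt2-1)\,m\sqrt\lambda\ge\frac{\sqrt2-1}2\cdot\frac{h(\lambda)}{\sqrt\lambda}\ge\frac{h(\lambda)}{5\sqrt\lambda}.\qquad∎$$

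Apply the lemma with $b^1=\mathbf 1$ and $b^0=(1-H)\mathbf 1$, where $0<H\le1$. Choose any $\lambda\ge\max_j\sum_i\big((w_{ji}-1+H)^+\big)^2$. For every $S$, the vector $y=a(b^S)-(1-H)\mathbf 1$ has entries $\max_{j\in S}(w_{ji}-1+H)^+$, so $\|y\|^2\le\lambda|S|$. Thus
$$E(S)+\lambda|S|\ge\sum_i\big((H-y_i)^2+y_i^2\big)\ge\frac{nH^2}2,$$
and Lemma 2 gives
$$\bar\psi\ge\frac{nH^2}{10\sqrt\lambda}.\tag{7}$$
In particular, $H=1$ and $\lambda=D$ give
$$\Psi\ge\bar\psi\ge\frac n{10\sqrt D}.\tag{8}$$

### C. The Square-root Law

To bound all mechanisms, we use the fact that a user can always claim to have no interest in the content. Suppose $\eta>0$, and put
$$\xi_i=1-\frac{\mathbf 1\{\theta_i=0\}}\eta.$$
These variables are independent and have mean zero. They satisfy $\mathbb E|\xi_i|\le2$ and $\mathbb E\xi_i^2\le1/\eta$, and they lie in an interval of length $1/\eta$. They serve as a simple substitute for Myerson's virtual values [11].

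**Lemma 3.** *If $\eta>0$, every admissible rule satisfies $\mathbb Et_i\le\mathbb E[\xi_ia_i(b)]$. Consequently,*
$$nR\le\mathbb E\max_b\langle\xi,a(b)\rangle.$$

*Proof.* Let $A(\theta)$ and $T(\theta)$ be user $i$'s expected access and burden when she reports $\theta$. IR for type 0 gives $T(0)\le0$. The two IC constraints between types $0$ and $\theta>0$ give
$$0\le T(\theta)-T(0)\le\theta\,(A(\theta)-A(0)).$$
Hence $T(\theta)\le A(\theta)-A(0)$ for every type. The expectation of the right side is $\mathbb E[\xi_ia_i(b)]$. ∎

**Theorem 2.** *For every valuation distribution and forwarding matrix, one can compute in polynomial time a plan whose circle mechanism has yield at least*
$$\frac\rho{30\sqrt D}.$$
*If $\eta>0$ and $w$ is the $D\times D$ all-ones matrix, then $R\le1/(2\sqrt{\eta D})$. Thus, for a fixed distribution with $\eta>0$, the smallest critical cost ratio among networks of audience size at most $D$ is $\Theta(1/\sqrt D)$. For individual mechanisms it is $\Theta(1/D)$.*

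*Proof.* Run the deletion procedure with $b^0=0$ and $b^1=\mathbf 1$, and keep the plan with the largest $\psi$. Lemma 1 and (8) give the yield.

For the all-ones matrix, all users have the same access. Lemma 3 then gives $DR\le\mathbb E(\sum_i\xi_i)^+\le\frac12\sqrt{D/\eta}$. The remaining claims follow from Theorem 1 and Proposition 1. ∎

The gain of $\sqrt D$ requires information about the social network. In a large community, no rule obtains it from reported valuations alone.

**Proposition 2.** *Let $\eta>0$ and let $D$ divide $n$. Suppose one rule is admissible for every partition of the community into perfectly sharing groups of size $D$. Then its yield is at most $1/D+1/\sqrt{\eta n}$.*

*Proof.* Let $\bar a(b)$ be the access averaged over a uniformly random partition. Averaging the first claim of Lemma 3 bounds the total burden by $\mathbb E\max_b\langle\xi,\bar a(b)\rangle$. For $0/1$ matrices, $a(b)=\int_0^1a(\mathbf 1_{\{b>u\}})\,du$, so we may take $b$ to be the indicator of a set $S$.

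Users in $S$ have access 1. Every other user has average access $1-\pi$, where $\pi\le(1-|S|/n)^{D-1}$. Since $\xi_i\le1$,
$$\langle\xi,\bar a(b)\rangle\le\Big|\sum_i\xi_i\Big|+\pi|S|\le\Big|\sum_i\xi_i\Big|+\frac nD.$$
Take expectations and divide by $n$. ∎

## V. Comparison with All Mechanisms on a Given Network

Many networks allow much more than $1/\sqrt D$. An optimal mechanism may also choose its hubs after seeing all the reports, whereas the circle mechanism fixes them in advance. We show that this freedom is worth at most a polylogarithmic factor, independent of $n$.

**Theorem 3.** *If $\eta>0$, then for every forwarding matrix,*
$$\frac\rho3\cdot\frac\Psi n\le R\le\frac{70}\eta\,(\log_22D)^{3/2}\,\frac\Psi n.$$
*The circle mechanism for a plan attaining $\Psi$ achieves the lower bound.*

*Proof.* The lower bound is Lemma 1. For the upper bound we estimate the expectation in Lemma 3 by chaining. Lemma 2 plays the role that Maurey's sampling argument plays for convex hulls.

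We use two standard facts. First, Hoeffding's lemma and the sub-Gaussian maximal inequality [14, Ch. 2] show that a finite set $\mathcal U$ of vectors of norm at most $\ell$ satisfies
$$\mathbb E\max_{u\in\mathcal U}\langle\xi,u\rangle\le\frac\ell{2\eta}\sqrt{2\ln|\mathcal U|}.\tag{9}$$
Second, for real $m>0$, an $N$-element set has at most $(e(1+N/m))^m$ subsets of size at most $m$. Indeed, their number is at most $t^{-m}(1+t)^N$ for every $t\in(0,1]$, and we take $t=m/(m+N)$.

*Step 1: Rounding.* Let $M=\lceil\sqrt D\rceil$ and round each $b_j$ down to a multiple of $1/M$. Every access changes by at most $1/M$. By (8), the expected maximum changes by at most $2n/M\le20\Psi$. From now on we consider only rounded plans.

*Step 2: Sparse approximations.* Let $L=\lceil\log_2D\rceil$. For $0\le k\le L$, put $\tau_k=2^{-k}\sqrt D$ and $m_k=5\Psi/\tau_k$. For each rounded $b$, apply Lemma 2 with $b^0=0$, $b^1=b$ and $\lambda=\tau_k^2$. We obtain a rounded plan with at most $m_k$ hubs whose access vector $a^k$ satisfies
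$$\|a(b)-a^k\|^2\le5\Psi\tau_k.$$
Set $a^{-1}=0$. Since $\|a^0\|^2\le Dm_0=5\Psi\tau_0$, we have for all $0\le k\le L$
$$\|a^k-a^{k-1}\|\le(1+\sqrt2)\sqrt{5\Psi\tau_k}.$$

*Step 3: Counting.* The vector $a^k$ is determined by at most $m_k$ pairs, each consisting of a user and a positive release level. There are $N=nM$ such pairs, and (8) gives $N/m_k\le4D^{3/2}$. Put $\Lambda=\ln(5eD^{3/2})$. As $b$ varies, $a^k$ takes at most $e^{m_k\Lambda}$ values. So $a^k-a^{k-1}$ takes at most $e^{3m_k\Lambda/2}$ values, and (9) gives
$$\mathbb E\max_b\langle\xi,a^k-a^{k-1}\rangle\le\frac{1+\sqrt2}{2\eta}\sqrt{5\Psi\tau_k}\sqrt{3m_k\Lambda}\le\frac{11\Psi\sqrt\Lambda}\eta.$$

*Step 4: Summing.* Since $\tau_L\le1/\sqrt D$, the Cauchy–Schwarz inequality and (8) give
$$\mathbb E\max_b\langle\xi,a(b)-a^L\rangle\le\sqrt{\frac n\eta\cdot\frac{5\Psi}{\sqrt D}}\le\frac{8\Psi}\eta.$$
Altogether, $nR\le\big(28+11(L+1)\sqrt\Lambda\big)\Psi/\eta$. The theorem follows from $L+1\le2\log_22D$ and $\Lambda\le3\log_22D$. ∎

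The Appendix shows that $nR/\Psi$ can grow like $\log D$, so the exponent $3/2$ cannot be lowered below 1. We do not claim that a plan attaining $\Psi$ can be found efficiently.

## VI. Multi-hop Forwarding of Perishable Content

In the dynamic model of [1], a fraction $\gamma$ of the content remains useful after each period. Suppose that every recipient can forward content and that each hop takes one period. On a connected friendship graph with $n\ge2$ users and hop distance $d$, this gives
$$w_{ji}=\gamma^{d(i,j)}.$$
Write $\varepsilon=1-\gamma$ and assume $0<\varepsilon\le1/2$.

The triangle inequality gives $a(a(b))=a(b)$. The planner can therefore release $a(b)$ directly, after which no participant gains anything from forwarding. In this form, the guarantees below also hold if friends forward less than $w$ predicts.

Let $V(r)$ be the largest number of users at distance less than $r$ from one user. Let $N(r)$ be the largest size of a set of users at pairwise distances at least $r$.

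**Lemma 4.** *We have $\rho\varepsilon\le R_{\rm ind}\le\max\{2\varepsilon,1/n\}$. If $\eta>0$ and $L=\lfloor\log_2(1/\varepsilon)\rfloor$, then for every integer $r\ge1$,*
$$\frac{\rho(1-\gamma^r)}{30\sqrt{V(r)}}\le R\le\frac{2\varepsilon}{\sqrt\eta}\sum_{k=0}^L2^k\sqrt{\frac{N(2^k)}n}.\tag{10}$$

*Proof.* The plan $b=\mathbf 1$ shows that $\alpha\ge\varepsilon n$. For any plan, let $J=\{j:z_{jj}>0\}$. If $|J|\le1$, then $\sum_jz_{jj}\le1$. Otherwise, distinct $j,k\in J$ satisfy
$$z_{jj}+z_{kk}\le(b_j+b_k)(1-\gamma^{d(j,k)})\le2\varepsilon\,d(j,k).$$
Order $J$ cyclically along a walk around a spanning tree. Consecutive distances sum to at most $2n$, so $\sum_jz_{jj}\le2\varepsilon n$. Proposition 1 now gives the first claim.

The lower bound in (10) follows from Lemma 1 and (7), with $H=1-\gamma^r$ and $\lambda=H^2V(r)$.

For the upper bound we follow Dudley's multiscale argument for empirical measures [15]. Every access vector satisfies $a_i\ge\gamma^{d(i,j)}a_j$, and hence $|a_i-a_j|\le\varepsilon d(i,j)$. Let $U_0$ be the whole community, and let $U_{k+1}$ be a maximal subset of $U_k$ with pairwise distances at least $2^{k+1}$. Give each point of $U_k$ a parent in $U_{k+1}$ at distance less than $2^{k+1}$.

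Let $\xi_{k,u}$ be the sum of $\xi_i$ over users whose ancestor in $U_k$ is $u$. Expand each $a_i$ as a telescoping sum along its ancestors, and use $a_u\le1\le2^{L+1}\varepsilon$ at the last level. This gives
$$\langle\xi,a\rangle\le\sum_{k=0}^L2^{k+1}\varepsilon\sum_{u\in U_k}|\xi_{k,u}|.$$
By Cauchy–Schwarz, the inner sum has expectation at most $\sqrt{n|U_k|/\eta}$. Since $|U_k|\le N(2^k)$, Lemma 3 completes the proof. ∎

**Theorem 4.** *Let $\eta>0$, $s\ge1$ and $\kappa\ge1$. Suppose that for every integer $1\le r\le1/\varepsilon$, each user has between $r^s/\kappa$ and $\kappa r^s$ users at distance less than $r$. Then $R_{\rm ind}=\Theta(\varepsilon)$ and*
$$R=\begin{cases}\Theta(\varepsilon^{s/2}),&1\le s<2,\\ \Theta(\varepsilon),&s>2.\end{cases}$$
*For $s=2$, $R$ is $\Omega(\varepsilon)$ and $O(\varepsilon\log(1/\varepsilon))$. The constants depend only on $s$, $\kappa$ and the valuation distribution. For $s>2$, only the lower bound on neighbourhood sizes is needed.*

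*Proof.* The assumption gives $n\ge1/(2\kappa\varepsilon)$, so $R_{\rm ind}=\Theta(\varepsilon)$ by Lemma 4.

Open balls of radius $2^{k-1}$ around points at pairwise distances at least $2^k$ are disjoint. Hence $N(2^k)/n=O(2^{-sk})$, and the right side of (10) is $O\big(\varepsilon\sum_{k\le L}2^{k(1-s/2)}\big)$. This gives the three upper bounds.

For $s<2$, the left side of (10) with $r=\lfloor1/\varepsilon\rfloor$ is $\Omega(\varepsilon^{s/2})$. For $s\ge2$, use $R\ge R_{\rm ind}$. ∎

On a rapidly growing friendship graph, it is therefore optimal up to a constant to charge for fresh content and give everyone else a copy that is one period old. On a line, such as vehicles relaying messages along a highway, collective restriction raises the critical cost ratio from order $\varepsilon$ to order $\sqrt\varepsilon$. Dimension two is critical here for the same reason as in random matching [16]: the expression in Lemma 3 behaves like a transportation cost.

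## VII. Extension to Random Forwarding

The planner may know who could receive a copy without knowing who will. Suppose a full copy given to $j$ reaches a random set of users. This set contains $j$ and lies within a fixed set of at most $D$ users. The sets have a known joint distribution, are independent of valuations, and are drawn after users report.

Let $a_i(S)$ be the probability that $i$ is reached when the set $S$ is served, and use it as her access in Definition 1. As in cascade models [17], $a_i$ is monotone and submodular. Theorem 1 holds with the same proof.

**Proposition 3.** *In this model a dominant-strategy rule has yield at least $\rho/(6\sqrt D\ln2D)$.*

*Proof.* For a hub set $S$ and $j\in S$, put $z_j=a(S)-a(S\setminus j)$. Run the circle mechanism, counting a user's single vote at every hub in which she has a stake. By submodularity, $\Delta_i$ is at least the sum of $z_{ji}$ over the hubs for which she is pivotal. So (5) and the rest of Lemma 1 remain valid.

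To choose $S$ we sample at all densities, as is standard for unique coverage [18]. Let $S_u$ contain each user independently with probability $u$, and let $f(u)=\mathbb E\sum_ia_i(S_u)$. Differentiating this polynomial gives
$$uf'(u)=\mathbb E\sum_{j\in S_u}\|a(S_u)-a(S_u\setminus j)\|_1.$$
We have $f(1)=n$ and $f(1/(2D))\le n/2$. Hence $uf'(u)\ge n/(2\ln2D)$ for some $u$, and some $S$ has $\sum_j\|z_j\|_1\ge n/(2\ln2D)$. Each $z_j$ has at most $D$ non-zero entries, so $\|z_j\|\ge\|z_j\|_1/\sqrt D$. Lemma 1 gives the claim. ∎

## VIII. Conclusion

Forwarding weakens the threat on which both side payments and content restriction rest. With i.i.d. valuations, a positive fraction of uninterested users and audiences of size $D$, individual restriction supports travel costs of order $1/D$ of the content's value in the worst case. A planner who knows the social network can support order $1/\sqrt D$, which is the best possible in the worst case. On each network, fixed voting circles attain the critical cost ratio up to a polylogarithmic factor.

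Two quantitative gaps remain: the exponent between 1 and $3/2$ in Theorem 3, and the logarithmic factor at $s=2$ in Theorem 4. It would also be useful to allow friends to coordinate their reports, or to have correlated valuations. Our analysis covers neither.

## Appendix: A Logarithmic Factor Is Needed in Theorem 3

Place $n=4^L$ users at the leaves of a complete 4-ary tree. For $i\ne j$, let $d(i,j)=2^{h-L}$, where $h$ is the height of their lowest common ancestor. Put $d(i,i)=0$ and $w_{ji}=1-d(i,j)$. We show that
$$nR\ge\frac{\rho L}{24}\,\Psi.$$
Since $D\le n$, we have $L\ge\log_4D$.

*Upper bound on $\Psi$.* The function $d$ is a metric, and each stake vector $z_j$ is 2-Lipschitz for it. An open ball of radius $r\le1$ contains at least $r^2n/4$ users. If $z_j$ has largest entry $m$ and support size $n_j$, it follows that $n_j\ge m^2n/16$. Hence $\|z_j\|\le m\sqrt{n_j}\le4n_j/\sqrt n$. The supports are disjoint, so $\Psi\le4\sqrt n$.

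*Lower bound on $R$.* Collect votes as in Section IV. Say that a subtree $T$ passes if $\sum_{i\in T}(v_i-q)\ge0$. Release to each participant
$$b_i=\frac12+\sum_{h=0}^{L-1}2^{h-L-1}\,\mathbf 1\{\text{the subtree of height }h\text{ containing }i\text{ passes}\}.$$
Then $b_i\in[1/2,1]$ and $|b_i-b_j|\le d(i,j)/2\le b_jd(i,j)$. Thus $w_{ji}b_j\le b_i$, and each participant's access equals her release.

With burdens $pv_i\Delta_i$, truthful participation is again dominant. Apply the calculation of Lemma 1 to each subtree $T$ of height $h$, using the weight vector $2^{h-L-1}\mathbf 1_T$. This gives
$$nR\ge\frac\rho3\sum_{h=0}^{L-1}4^{L-h}\cdot2^{h-L-1}\cdot2^h=\frac{\rho L\sqrt n}6\ge\frac{\rho L}{24}\,\Psi.\qquad∎$$

## References

[1] Y. Li, C. Courcoubetis and L. Duan, "Dynamic routing for social information sharing," arXiv:1608.03397, 2016.

[2] S. Li and L. Duan, "Incentivizing social information sharing through routing games," arXiv:2308.13301, 2023.

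[3] P. Norman, "Efficient mechanisms for public goods with use exclusions," *Review of Economic Studies*, vol. 71, 2004.

[4] C. Courcoubetis and R. Weber, "Incentives for large peer-to-peer systems," *IEEE Journal on Selected Areas in Communications*, vol. 24, 2006.

[5] G. J. Mailath and A. Postlewaite, "Asymmetric information bargaining problems with many agents," *Review of Economic Studies*, vol. 57, 1990.

[6] N. I. Al-Najjar and R. Smorodinsky, "Pivotal players and the characterization of influence," *Journal of Economic Theory*, vol. 92, 2000.

[7] R. Kleinberg and Y. Yuan, "On the ratio of revenue to welfare in single-parameter mechanism design," arXiv:1305.0534, 2013.

[8] Y. Bramoullé and R. Kranton, "Public goods in networks," *Journal of Economic Theory*, vol. 135, 2007.

[9] M. Feldman, D. Kempe, B. Lucier and R. Paes Leme, "Pricing public goods for private sale," arXiv:1305.0085, 2013.

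[10] A. Eden, T. Ezra and M. Feldman, "Pricing social goods," arXiv:1706.10009, 2017.

[11] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

[12] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica*, vol. 58, 1976.

[13] M. Chrobak, C. Kenyon and N. Young, "The reverse greedy algorithm for the metric k-median problem," *Information Processing Letters*, vol. 97, 2006.

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[15] R. M. Dudley, "The speed of mean Glivenko–Cantelli convergence," *Annals of Mathematical Statistics*, vol. 40, 1969.

[16] M. Ajtai, J. Komlós and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[17] D. Kempe, J. Kleinberg and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. ACM KDD*, 2003.

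[18] E. D. Demaine, U. Feige, M. Hajiaghayi and M. R. Salavatipour, "Combination can be hard: Approximability of the unique coverage problem," *SIAM Journal on Computing*, vol. 38, 2008.
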